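# A short proof of the fuzzy Fermat rule for closed multifunctions on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved a fuzzy Fermat rule, in terms of the Clarke coderivative, for local Pareto solutions of a closed multifunction between Banach spaces. Their ordering cone is closed, convex, pointed and non-trivial, and may have empty interior. We prove this theorem in full by one application of Ekeland's principle and one separation of a convex set from a ball. The proof uses no nonconvex separation lemma, no subdifferential and no calculus rule for normal cones. We also recover their exact rules, under their additional hypotheses, and, with the help of Fabian's sum rule, their fuzzy rule in Asplund spaces.

**Key words.** Multifunction – Tangent cone – Coderivative – Pareto solution – Ekeland's principle

*Mathematics Subject Classification:* 49J52, 90C29

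## 1. Introduction

This paper concerns necessary optimality conditions for the problem

$$C-\min_{x\in X}\Phi(x). \tag{1.1}$$

Throughout, $X$ and $Y$ are real Banach spaces and $\Phi:X\to 2^Y$ is closed, meaning that its graph $\mathrm{Gr}(\Phi)$ is closed. The space $Y$ is ordered by a closed convex pointed cone $C\neq\{0\}$, and we write $y_1\le_C y_2$ when $y_2-y_1\in C$. The Pareto efficient points of a set $A\subset Y$ form the set

$$\mathrm E(A,C):=\{a\in A:\ A\cap(a-C)=\{a\}\}.$$

A pair $(\bar x,\bar y)\in\mathrm{Gr}(\Phi)$ is a local Pareto solution of (1.1) when $\bar y\in \mathrm E(\Phi(U),C)$ for some neighborhood $U$ of $\bar x$.

Let $C^+$ be the cone of functionals in $Y^*$ that are nonnegative on $C$. At a local Pareto solution one would like to have

$$0\in D_c^*\Phi(\bar x,\bar y)(c^*)\quad\text{for some }c^*\in C^+\text{ with }\|c^*\|=1, \tag{1.2}$$

where $D_c^*$ is the Clarke coderivative (see Section 2). Zheng and Ng showed that (1.2) can fail [15, Example 3.1]. Their main theorem [15, Theorem 3.1] says that it always holds up to arbitrarily small errors in the point and in the functionals. Our purpose is to give a simpler proof of that theorem.

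The proof in [15] goes through a separation lemma for two disjoint closed sets. That lemma combines Ekeland's principle with Clarke's necessary condition for a constrained minimum, sum and chain rules, the subdifferential of the norm, and the formula for normals to a product. It is applied to a truncated graph and a sequence of translated cones, after which the multipliers are rescaled and the truncation is removed. The separation approach was developed further by Zheng and Ng [16, 17], Cuong and Kruger [5], and Cuong, Kruger and Thao [6]. These last versions still rest on Ekeland's principle together with subdifferential sum rules. Durea and Strugariu [8] obtain Fermat rules by another route, from openness criteria and the incompatibility of openness with optimality.

The proof given here uses less than any earlier proof known to us. Ekeland's principle, applied on the whole graph, gives an inequality on the tangent cone at a nearby point. This inequality says that a certain convex set misses a ball. The components of the separating functional are the multiplier and the two error terms, already of the required size.

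Several ingredients have earlier sources. Translating the cone by a small element of $C$ is taken from [15]. Scalarization by a distance function goes back to Hiriart-Urruty [12] and is used in vector optimization by Durea, Dutta and Tammer [7] and by Ha [11]. Applying Ekeland's principle on a graph and then testing along tangent directions is the method of the inverse mapping theorems of Aubin and Frankowska [1]. A variational step followed by one convex separation is the pattern of Bishop and Phelps [2]. Our contribution is to arrange these ideas so that the whole conclusion can be read from the single inequality (3.4).

Section 3 contains this proof, followed by the cases in which (1.2) itself holds. Section 4 treats Fréchet coderivatives in Asplund spaces, where we do use a sum rule. Section 5 deals with efficient points of closed sets.

## 2. Preliminaries

The closed unit ball of a normed space $Z$ is denoted by $B_Z$. We give $X\times Y$ the norm $\|x\|+\|y\|$, whose dual unit ball is $B_{X^*}\times B_{Y^*}$.

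Let $A$ be a closed subset of a Banach space $Z$, with distance function $d_A$, and let $a\in A$. Put

$$d_A^\circ(a,h):=\limsup_{z\to a,\ t\downarrow0}\frac{d_A(z+th)-d_A(z)}{t}.$$

Clarke's tangent and normal cones [3] are

$$T_c(A,a):=\{h\in Z:\ d_A^\circ(a,h)=0\},$$

$$N_c(A,a):=\{z^*\in Z^*:\ \langle z^*,h\rangle\le0\ \text{ for all }h\in T_c(A,a)\}.$$

We need only two properties of $T_c(A,a)$. First, it is a convex cone, because $d_A^\circ(a,\cdot)$ is sublinear and nonnegative. Second, taking $z=a$ gives $d_A(a+th)=o(t)$ for $h\in T_c(A,a)$. So for each such $h$,

$$\text{there are } t_n\downarrow0 \text{ in }(0,1)\text{ and } h_n\to h \text{ with } a+t_nh_n\in A. \tag{2.1}$$

The Clarke coderivative of $\Phi$ at $(x,y)\in\mathrm{Gr}(\Phi)$ is given by

$$D_c^*\Phi(x,y)(y^*):=\{x^*\in X^*:\ (x^*,-y^*)\in N_c(\mathrm{Gr}(\Phi),(x,y))\}.$$

The proof of the main theorem quotes two results: Ekeland's principle [9] and the Hahn–Banach separation theorem [13, Theorem 3.4].

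**Proposition 2.1.** *Let $G$ be a closed subset of a Banach space and let $f:G\to[0,+\infty)$ be continuous. If $\varepsilon,\delta>0$ and $\bar z\in G$ satisfy $f(\bar z)\le\varepsilon\delta$, then there is $z_\varepsilon\in G$ with $\|z_\varepsilon-\bar z\|\le\delta$ and*

$$f(z_\varepsilon)\le f(z)+\varepsilon\|z-z_\varepsilon\|\quad\text{for all }z\in G.$$

**Proposition 2.2.** *Let $S$ and $O$ be disjoint nonempty convex subsets of a normed space, with $O$ open. Then some linear functional $\xi$ of norm one satisfies $\inf_S\xi\ge\sup_O\xi$. In particular, if $O$ is the open ball of radius $r>0$ about the origin, then $\xi\ge r$ on $S$.*

## 3. Fermat rules in Banach spaces

From now on we write $Z:=X\times Y$, $G:=\mathrm{Gr}(\Phi)$ and $\bar z:=(\bar x,\bar y)$. The following is [15, Theorem 3.1].

**Theorem 3.1.** *Suppose that $\Phi$ is closed and that $(\bar x,\bar y)$ is a local Pareto solution of (1.1). Given $\varepsilon>0$, one can find $x_\varepsilon\in\bar x+\varepsilon B_X$, $y_\varepsilon\in\Phi(x_\varepsilon)\cap(\bar y+\varepsilon B_Y)$ and $c^*\in C^+$ of norm one for which*

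$$0\in D_c^*\Phi(x_\varepsilon,y_\varepsilon)(c^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}. \tag{3.1}$$

*Proof.* *Step 1: the point.* Choose $\delta\in(0,\varepsilon]$ with $\bar y\in\mathrm E(\Phi(\bar x+\delta B_X),C)$, and $e\in C$ with $\|e\|=\varepsilon\delta$. Let

$$f(x,y):=\inf_{c\in C}\|y-\bar y+e+c\|$$

be the distance from $y$ to the closed convex set $\bar y-e-C$. Then $f$ is convex and 1-Lipschitz, and $f(\bar z)\le\varepsilon\delta$. Proposition 2.1 gives $z_\varepsilon=(x_\varepsilon,y_\varepsilon)\in G$ with $\|z_\varepsilon-\bar z\|\le\delta$ and

$$r:=f(z_\varepsilon)\le f(z)+\varepsilon\|z-z_\varepsilon\|\quad\text{for all }z\in G. \tag{3.2}$$

We have $r>0$. Otherwise $y_\varepsilon\le_C\bar y-e\le_C\bar y$, so efficiency gives $y_\varepsilon=\bar y$, and then $e\in C\cap(-C)=\{0\}$.

*Step 2: tangent directions.* Let $h\in T:=T_c(G,z_\varepsilon)$, and take $t_n,h_n$ as in (2.1). By (3.2) and the convexity of $f$,

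$$r\le f(z_\varepsilon+t_nh_n)+\varepsilon t_n\|h_n\|\le(1-t_n)r+t_n\big(f(z_\varepsilon+h_n)+\varepsilon\|h_n\|\big).$$

Hence $r\le f(z_\varepsilon+h_n)+\varepsilon\|h_n\|$, and in the limit $r\le f(z_\varepsilon+h)+\varepsilon\|h\|$. With $w:=y_\varepsilon-\bar y+e$, this reads

$$\|w+v+c\|+\varepsilon\|h\|\ge r\quad\text{for all }h=(u,v)\in T,\ c\in C. \tag{3.3}$$

*Step 3: separation.* Give $Y\times Z$ the norm $\|y\|+\varepsilon\|z\|$, whose dual unit ball is $B_{Y^*}\times\varepsilon B_{Z^*}$. By (3.3), the convex set $\{(w+v+c,h):\ h=(u,v)\in T,\ c\in C\}$ misses the open ball of radius $r$ about the origin. Proposition 2.2 gives $c^*\in B_{Y^*}$, $x^*\in\varepsilon B_{X^*}$ and $y^*\in\varepsilon B_{Y^*}$ such that

$$\langle c^*,w+c\rangle+\langle x^*,u\rangle+\langle c^*+y^*,v\rangle\ge r\quad\text{for all }(u,v)\in T,\ c\in C. \tag{3.4}$$

Taking $(u,v)=0$ gives $r\le\|c^*\|\inf_{c\in C}\|w+c\|=\|c^*\|\,r$, so $\|c^*\|=1$. A linear functional that is bounded below on a cone is nonnegative on it. Thus (3.4) also shows that $c^*\in C^+$ and that $(x^*,c^*+y^*)$ is nonnegative on $T$. The latter means that $-x^*\in D_c^*\Phi(x_\varepsilon,y_\varepsilon)(c^*+y^*)$, which proves (3.1). □

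*Remark.* After Step 1 one could instead quote Clarke's necessary condition for a constrained minimum, a sum rule, and the description of the subdifferential of a distance function. Steps 2 and 3 replace those three results together with their proofs.

*Remark.* The point $z_\varepsilon$ is chosen before $T$ appears, and we used only that $T$ is a convex cone containing $0$ and satisfying (2.1). So at this same point, (3.1) holds with $N_c(G,z_\varepsilon)$ replaced by the polar of any convex subcone $T\ni0$ of the contingent cone, with $c^*$ depending on $T$. See Ward [14] for the use of such subcones in optimality conditions.

We turn to the exact rule (1.2), for which we recall four notions used in [15].

- The set $G$ is *epi-Lipschitzian* at $\bar z$ if $(G\cap V)+(0,\lambda)W\subset G$ for some neighborhood $V$ of $\bar z$, some open ball $W\subset Z$ and some $\lambda>0$.
- The cone $C$ is *dually compact* if there is a compact $K\subset Y$ with $\|c^*\|\le\sup_{y\in K}\langle c^*,y\rangle$ for all $c^*\in C^+$.
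- The map $N_c(G,\cdot)$ is *closed* at $\bar z$ if $N_c(G,\bar z)$ contains every weak\* limit of a net $z_i^*\in N_c(G,z_i)$ with $z_i\to\bar z$ in $G$.
- The multifunction $\Phi$ is *partially sequentially normally compact* at $\bar z$ with respect to $D_c^*$ if $\|y_i^*\|\to0$ for all nets such that $x_i^*\in D_c^*\Phi(z_i)(y_i^*)$, $z_i\to\bar z$, $\|x_i^*\|\to0$ and $y_i^*\to0$ weak\*.

The next statement collects [15, Theorems 3.2 and 3.3, Corollary 3.1]. Cases (i) and (ii) need only convex separation, used as in Corley [4]. For (iii) we follow the limiting argument of [15].

**Theorem 3.2.** *Suppose that $\Phi$ is closed and that $\bar z$ is a local Pareto solution of (1.1). Each of the following conditions implies (1.2).*

*(i) $\mathrm{int}(C)\ne\emptyset$.*

*(ii) $G$ is epi-Lipschitzian at $\bar z$.*

*(iii) $N_c(G,\cdot)$ is closed at $\bar z$, and either $C$ is dually compact or $\Phi$ is partially sequentially normally compact at $\bar z$ with respect to $D_c^*$.*

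*Proof.* Let $\pi(x,y):=y$ and $P:=\pi(T_c(G,\bar z))$. In cases (i) and (ii) it suffices to find a nonempty open convex set that misses the convex cone $P+C$. Indeed, Proposition 2.2 then gives $c^*$ of norm one that is bounded below, and hence nonnegative, on $P+C$. This is (1.2).

(i) Suppose that $h\in T_c(G,\bar z)$ and $\pi(h)\in-\mathrm{int}(C)$. In (2.1) we then have $\pi(h_n)\in(-C)\setminus\{0\}$ for large $n$, so the points $\bar z+t_nh_n\in G$ contradict local optimality. Thus $P$ misses $-\mathrm{int}(C)$, and so does $P+C$.

(ii) Let $W$ be the ball in the definition, $k\in W$ and $h\in T_c(G,\bar z)$. By (2.1), for large $n$,

$$\bar z+t_n(h+k)=(\bar z+t_nh_n)+t_n(k+h-h_n)\in G.$$

By local optimality, the open set $P+\pi(W)$ misses $(-C)\setminus\{0\}$. It therefore misses the closure of that set, which is $-C$. Thus $P+C$ misses $-\pi(W)$.

(iii) Theorem 3.1 gives $z_n\to\bar z$, $x_n^*\in D_c^*\Phi(z_n)(y_n^*)$ and unit vectors $c_n^*\in C^+$ with $\|x_n^*\|\to0$ and $\|y_n^*-c_n^*\|\to0$. Along a subnet, $c_n^*$ and $y_n^*$ converge weak\* to some $c^*\in C^+$. Closedness gives $0\in D_c^*\Phi(\bar z)(c^*)$, so it remains to check that $c^*\ne0$ and normalize. If $C$ is dually compact, then $\sup_{y\in K}\langle c^*,y\rangle\ge1$, since a bounded weak\* convergent net converges uniformly on $K$. In the other case, $c^*=0$ would contradict $\|y_n^*\|\to1$. □

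## 4. The Asplund space case

A Banach space is Asplund when each of its separable subspaces has a separable dual. The Fréchet normal cone $\hat N(A,a)$ consists of those $z^*$ for which $\langle z^*,z-a\rangle\le o(\|z-a\|)$ as $z\to a$ in $A$. The Fréchet coderivative $\hat D^*\Phi$ is defined like $D_c^*\Phi$, with $\hat N$ in place of $N_c$.

Steps 2 and 3 do not produce Fréchet normals. We replace them by the following case of Fabian's fuzzy sum rule [10] (see also [5, Lemma 2.2]), on which [15] relies as well. The saving in this section is therefore only that Step 1 takes the place of the separation lemma. Below, $\partial$ is the subdifferential of convex analysis.

**Proposition 4.1.** *Let $A$ be a closed subset of an Asplund space $Z$, and let the convex Lipschitz function $g:Z\to\mathbb R$ attain its minimum over $A$ at $z_0$. For each $\eta>0$ there are $z_1\in Z$ and $z_2\in A$, both within $\eta$ of $z_0$, with*

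$$0\in\partial g(z_1)+\hat N(A,z_2)+\eta B_{Z^*}.$$

**Theorem 4.1** ([15, Theorem 4.1]). *If $X$ and $Y$ are Asplund spaces, then Theorem 3.1 holds with $\hat D^*$ in place of $D_c^*$.*

*Proof.* Carry out Step 1 with $\varepsilon/2$ in place of $\varepsilon$. It gives $e$, $f$ and a point $z_0\in G$ within $\varepsilon/2$ of $\bar z$, such that $f(z_0)>0$ and $z_0$ minimizes $g:=f+\frac\varepsilon2\|\cdot-z_0\|$ over $G$.

Apply Proposition 4.1 in the Asplund space $X\times Y$ with $0<\eta<\min\{\varepsilon/2,f(z_0)\}$. Then $f(z_1)>0$ and $\|z_2-\bar z\|\le\varepsilon$. The sum rule for continuous convex functions gives $\partial g(z_1)\subset\partial f(z_1)+\frac\varepsilon2B_{Z^*}$. Since $f$ does not depend on $x$, there is $(0,c^*)\in\partial f(z_1)$ with

$$(0,-c^*)\in\hat N(G,z_2)+\varepsilon B_{Z^*}. \tag{4.1}$$

As $f$ is 1-Lipschitz and $f(x,y-c)\le f(x,y)$ for $c\in C$, we have $\|c^*\|\le1$ and $c^*\in C^+$. Write $z_1=(x_1,y_1)$. For $c\in C$, the function $f$ vanishes at $(x_1,\bar y-e-c)$, so

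$$f(z_1)\le\langle c^*,y_1-\bar y+e+c\rangle\le\|c^*\|\,\|y_1-\bar y+e+c\|.$$

Taking the infimum over $c$ gives $\|c^*\|=1$. Now (4.1) is the assertion, with $(x_\varepsilon,y_\varepsilon):=z_2$. □

## 5. Pareto efficient points of closed sets

The fuzzy conditions of [15, Theorems 5.1 and 5.3] follow without computing any coderivative.

**Theorem 5.1.** *Let $A\subset Y$ be closed, $a\in\mathrm E(A,C)$ and $\varepsilon>0$. There are $a_\varepsilon\in A\cap(a+\varepsilon B_Y)$ and $c^*\in C^+$ of norm one with*

$$-c^*\in N_c(A,a_\varepsilon)+\varepsilon B_{Y^*}.$$

*If $Y$ is an Asplund space, the same holds with $\hat N$ in place of $N_c$.*

*Proof.* Apply Theorems 3.1 and 4.1 with $X=\{0\}$ and $\Phi(0)=A$. □

*Remark.* Theorem 5.1 contains the Bishop–Phelps theorem [2] that the support points of a closed convex set $A\subset Y$ are dense in its boundary. Given a boundary point $a$, take $p\notin A$ near $a$, and let $a'$ be the last point of the segment $[a,p]$ that lies in $A$. Then $a'\in\mathrm E(A,C)$ for $C=\{t(a-p):t\ge0\}$. Theorem 5.1 with small $\varepsilon<1$ gives a nonzero normal to $A$ at a point near $a'$. The classical proof of this special case consists of one variational step and one convex separation, and Section 3 shows that the general rule needs no more.

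## References

1. Aubin, J.-P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston, 1990
2. Bishop, E., Phelps, R.R.: The support functionals of a convex set. In: Convexity, Proc. Sympos. Pure Math. **7**, Amer. Math. Soc., Providence, 1963, pp. 27–35
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York, 1983
4. Corley, H.W.: Optimality conditions for maximizations of set-valued functions. J. Optim. Theory Appl. **58**, 1–10 (1988)
5. Cuong, N.D., Kruger, A.Y.: Generalized separation of collections of sets. arXiv:2412.05336
6. Cuong, N.D., Kruger, A.Y., Thao, N.H.: Sequential extremal principle: refinements and applications. arXiv:2609.11232
7. Durea, M., Dutta, J., Tammer, C.: Lagrange multipliers for ε-Pareto solutions in vector optimization with nonsolid cones in Banach spaces. J. Optim. Theory Appl. **145**, 196–211 (2010)
8. Durea, M., Strugariu, R.: On some Fermat rules for set-valued optimization problems. Optimization **60**, 575–591 (2011)
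9. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
10. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. **30**, 51–56 (1989)
11. Ha, T.X.D.: Optimality conditions for several types of efficient solutions of set-valued optimization problems. In: Pardalos, P., Rassias, Th.M., Khan, A.A. (eds.), Nonlinear Analysis and Variational Problems, Springer, 2010, pp. 305–324
12. Hiriart-Urruty, J.-B.: Tangent cones, generalized gradients and mathematical programming in Banach spaces. Math. Oper. Res. **4**, 79–97 (1979)
13. Rudin, W.: Functional Analysis. McGraw-Hill, New York, 1973
14. Ward, D.: Convex subcones of the contingent cone in nonsmooth calculus and optimization. Trans. Amer. Math. Soc. **302**, 661–682 (1987); corrigendum, **311**, 429–431 (1989)
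15. Zheng, X.Y., Ng, K.F.: The Fermat rule for multifunctions on Banach spaces. Math. Program. **104**, 69–90 (2005)
16. Zheng, X.Y., Ng, K.F.: The Lagrange multiplier rule for multifunctions in Banach spaces. SIAM J. Optim. **17**, 1154–1175 (2006)
17. Zheng, X.Y., Ng, K.F.: A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. SIAM J. Optim. **21**, 886–911 (2011)
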